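# Sharp Boundary Regularity for Differentiating the Regularized Sweeping Process

Claude

*Autonomous unpublished manuscript*

**Abstract** For uniformly prox-regular sets moving in a Lipschitzian way, we ask whether the Moreau–Yosida regularization of the sweeping process approximates, strongly in $L^2$, the derivative of the solution with respect to the initial point. Uniformly $C^{1,1}$ boundaries guarantee this if and only if the dimension is at most two. In $\mathbb R^3$ we construct a $C^{1,1}$ set, translated at constant velocity, for which a true partial derivative is a unit vector on an open set, while at large times the regularized one is close to zero on most of that set. The planar result is sharp: convergence can fail, along a sequence of parameters, for convex bodies of class $C^{1,\alpha}$ for every $\alpha<1$. If uniformly $C^{1,1}$ boundaries are also $C^2$, convergence holds along every Lipschitzian curve of initial points in any Hilbert space.

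**Keywords** Sweeping process · Moreau–Yosida regularization · Prox-regular set · Sensitivity · Strong convergence

**Mathematics Subject Classification (2020)** Primary 34A60 · Secondary 49J52 · 49K40

## 1 Introduction

Let $C(t)$, $t\in[0,T]$, be closed subsets of a real Hilbert space $H$. We consider Moreau's sweeping process [10]

$$(E)\qquad \dot u(t)\in-N_{C(t)}(u(t)),\qquad u(0)=a\in C(0),$$

together with its regularization

$$(E_\lambda)\qquad \dot u_\lambda(t)=-\frac1{2\lambda}\nabla d^2_{C(t)}(u_\lambda(t)),\qquad u_\lambda(0)=a.$$

Uniform convergence of $u_\lambda$ to $u$ is due to Moreau [9] for convex sets. Thibault [15] proved it, on a short time interval, for prox-regular sets with Lipschitzian motion. Later work covers the whole interval and perturbations [13], less regular and state-dependent sets [6], and regulated inputs [7]; see also [11].

A motivation given in [15] is that the tools of ordinary differential equations become available for $(E)$. One of the most useful is the variational equation, which computes $\partial u_\lambda/\partial a$. The flows are uniformly Lipschitzian, so these derivatives converge weakly to $\partial u/\partial a$. Weak convergence, however, does not say that the derivative computed at a typical initial point is close to the true one. That requires convergence in measure, which here is equivalent to strong convergence in $L^2$.

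The closest earlier results that we know assume more smoothness. Brokate and Krejčí [4] and Arroud and Colombo [2] pass to the limit in regularized adjoint equations. The first paper uses a fixed smooth uniformly convex set, and the second uses $C^3$ boundaries with an inward or outward pointing condition. Stewart and Anitescu [14] prove convergence of gradients for smoothed piecewise smooth equations. Arnaudon and Li [1] prove convergence of linearized penalized equations for reflected Brownian motion on smooth compact manifolds. Differentiability of the unregularized problem on polyhedra is studied in [3, 8].

We locate the boundary regularity at which the convergence in [15] can be improved to strong convergence of derivatives. In the plane, a uniform $C^{1,1}$ bound suffices, whereas convexity together with $C^{1,\alpha}$ regularity for all $\alpha<1$ does not. From dimension three on, bounded continuous second derivatives suffice, whereas bounded second derivatives that exist everywhere do not. The positive results need only Lipschitzian motion, and they allow arbitrary grazing contact.

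The idea of following the normal component of the linearized flow through excursions from the boundary comes from reflected Brownian motion [1, 5]. We use it in an energy estimate. The planar example is a nonlinear variant of a Riesz product [16].

## 2 Preliminaries and Statement of the Main Results

Throughout, the sets $C(t)$ are nonempty, closed and $\rho$-prox-regular (see [12]), and

$$|d(x,C(t))-d(x,C(t'))|\le\gamma|t-t'|\qquad(x\in H).\tag{2.1}$$

If $\zeta,\zeta'$ are normal to $C(t)$ at $x,x'$ and have norm at most $\gamma$, prox-regularity gives

$$\langle\zeta-\zeta',x-x'\rangle\ge-(\gamma/\rho)|x-x'|^2.\tag{2.2}$$

We write $u_0=u$ and take $0\le\lambda<\rho/(2\gamma)$. Each problem then has a unique solution $u_\lambda(\cdot,a)$ on $[0,T]$, and

$$|\dot u_\lambda|\le\gamma,\qquad d(u_\lambda(t,a),C(t))\le\gamma\lambda.\tag{2.3}$$

This follows from [15, Theorem 2.1 and Lemmas 3.2–3.3], since the second bound allows continuation to $[0,T]$; see also [13]. The letter $c$ denotes constants that may change from line to line. We recall some standard consequences.

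**Proposition 2.1** *For $t'\le t$,*

$$|u_\lambda(t,a)-u_\lambda(t,a')|\le c|u_\lambda(t',a)-u_\lambda(t',a')|.$$

*Moreover $|u_\lambda-u|\le c\sqrt\lambda$, and $\dot u_\lambda(\cdot,a)\to\dot u(\cdot,a)$ in $L^2(0,T;H)$ for each $a$.*

*Proof* The vector $-\dot u_\lambda$ is normal to $C(t)$ at $u_\lambda+\lambda\dot u_\lambda$. For the difference $v$ of two solutions with the same $\lambda$, Eq. 2.2 gives $\langle\dot v,v\rangle\le(2\gamma/\rho)|v|^2$, which proves the first assertion. For $v=u_\lambda-u$ it gives, with $\beta=4\gamma/\rho$,

$$\tfrac12e^{-\beta t}|v(t)|^2+\lambda\int_0^te^{-\beta\tau}\langle\dot v,\dot u_\lambda\rangle\,d\tau\le c\lambda^2.$$

Hence $|v|\le c\sqrt\lambda$ and $\dot v\rightharpoonup0$. Dividing by $\lambda$ and writing $\dot u_\lambda=\dot v+\dot u$, we obtain $\dot v\to0$ in $L^2$. □

Let $b(t,x)=d(x,C(t))-d(x,H\setminus C(t))$. We call the sets *uniformly $C^{1,1}$* if $C(t)\ne H$ and, for some $r>0$, the function $b(t,\cdot)$ has a Lipschitzian gradient on $\{|b(t,\cdot)|<r\}$, with $r$ and the Lipschitz constant independent of $t$. In finite dimension this is the uniform two-sided ball condition.

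**Theorem 2.1** *Let the sets $C(t)$ be uniformly $C^{1,1}$ and satisfy Eq. 2.1. Assume that either*

(a) *$H=\mathbb R^2$, or*

(b) *for each $t$, the function $b(t,\cdot)$ is $C^2$ on $\{|b(t,\cdot)|<r\}$.*

*Then, for every Lipschitzian curve $a:[0,1]\to C(0)$ and every $t$,*

$$\lim_{\lambda\downarrow0}\int_0^1|\partial_su_\lambda(t,a(s))-\partial_su(t,a(s))|^2\,ds=0.\tag{2.4}$$

*If $H$ is finite dimensional, then $u_\lambda(t,\cdot)\to u(t,\cdot)$ in $W^{1,p}(\Omega)$ for every bounded open $\Omega\subset C(0)$ and every $p<\infty$.*

**Theorem 2.2** *There is a prox-regular, uniformly $C^{1,1}$ set $S\subset\mathbb R^3$, whose boundary is twice differentiable everywhere and $C^\infty$ off one line, with the following properties. Put $C(t)=S+te_3$ and $\Omega=(0,2\pi)\times(-\frac12,0)\times(4,5)$. Then*

$$u(t,a)=(a_1,0,t)\qquad(a\in\Omega,\ t\ge8),$$

*so that $\partial_{a_1}u=e_1$. But for every $\varepsilon\in(0,1)$ and every sufficiently large $t$,*

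$$\limsup_{\lambda\downarrow0}\operatorname{meas}\{a\in\Omega:|\partial_{a_1}u_\lambda(t,a)|>\varepsilon\}\le\varepsilon.$$

The set $S$ is not convex. Taking its product with another Hilbert space, and noting that (b) is automatic in dimension one, we see that *Eq. 2.4 holds for all uniformly $C^{1,1}$ sets satisfying Eq. 2.1 if and only if $\dim H\le2$.*

**Theorem 2.3** *There are compact convex bodies $C(t)\subset\mathbb R^2$, $t\in[0,2]$, which satisfy Eq. 2.1 and have $C^{1,\alpha}$ boundaries, uniformly in $t$, for every $\alpha<1$, with the following property. For some open set $\Omega\subset C(0)$ and some sequence $\lambda_k\to0$,*

$$\inf_k\int_\Omega|D_au_{\lambda_k}(2,a)-D_au(2,a)|\,da>0.$$

## 3 Proof of Theorem 2.1

We first replace $b$ by a globally regular function. Let $|b(t,x)|<r/2$ and $\gamma|t-t'|<r/4$. Following the gradient of $b(t,\cdot)$ from $x$, we reach a point $y$ with $b(t,y)=r/2$ and $|y-x|\le r/2-b(t,x)$. Eq. 2.1 at $y$ gives

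$$b(t',x)\ge b(t,x)-\gamma|t-t'|.$$

Also $b(t',x)\le b(t,x)_++\gamma|t-t'|$. So if $|b(t,x)|\le r/4$, we may exchange $t$ and $t'$ in the displayed inequality.

Choose a smooth $\zeta$ with $0\le\zeta'\le1$, with $\zeta(z)=z$ near $0$, and with $\zeta'(z)=0$ for $|z|\ge r/4$. Then $\varphi=\zeta\circ b$ is $\gamma$-Lipschitzian in $t$, and its spatial gradient is $K$-Lipschitzian on $H$ for some $K$.

Fix a sequence of small parameters $\lambda\downarrow0$. Regard $u_\lambda$ as a function of $(t,s)$ and put

$$V_\lambda=|\dot u_\lambda|,\quad n_\lambda=\nabla\varphi(t,u_\lambda),\quad w_\lambda=\partial_su_\lambda,\quad q_\lambda=\langle\partial_sn_\lambda,w_\lambda\rangle,$$

omitting the index when $\lambda=0$. These functions are uniformly bounded, and $\dot u_\lambda=-V_\lambda n_\lambda$. For $\lambda>0$ we have $V_\lambda=\varphi(t,u_\lambda)_+/\lambda$. The function $V$ vanishes except at *contact times*, where $\varphi(t,u)=0$.

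Since $w_\lambda(t,\cdot)\rightharpoonup w(t,\cdot)$, we must prove that

$$D(t):=\limsup_\lambda\int_0^1|w_\lambda-w|^2ds=\limsup_\lambda\int_0^1(|w_\lambda|^2-|w|^2)\,ds$$

vanishes. Assumptions (a) and (b) enter only through the first lemma.

**Lemma 3.1** *Fix $t$ and let $Z=\{s:\varphi(t,u(t,s))=0\}$.*

(i) *For a.e. $s\in Z$, either $w(t,s)=0$ or $\nabla\varphi(t,\cdot)$ is Fréchet differentiable at $u(t,s)$.*

(ii) *One has $\limsup_\lambda\big|\int_0^1V(q_\lambda-q)\,ds\big|\le cD(t)$, with $c$ independent of $t$.*

*Proof* Under (b), assertion (i) is clear. Continuity of the Hessian and weak convergence give

$$\int V(q_\lambda-q)=\int V\langle\nabla^2\varphi(t,u)(w_\lambda-w),w_\lambda-w\rangle+o(1),$$

which proves (ii).

Under (a), subdivide $[0,1]$ so that, on each piece meeting $Z$, the curves stay in one tubular chart. There we write

$$u_\lambda=\Gamma(\sigma_\lambda)+g_\lambda\bar n(\sigma_\lambda),$$

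where $\Gamma$ parametrizes the boundary by arclength and $\bar n$ is the outer normal. We have $\bar n'=k\Gamma'$ with $k$ Borel and $|k|\le K$. The functions $\sigma_\lambda$ are uniformly Lipschitzian and converge uniformly to $\sigma$.

Almost everywhere on $Z$ we have $w=\sigma'\Gamma'(\sigma)$. Moreover $\sigma'=0$ a.e. on the preimage of any null set. Since $\nabla\varphi$ is differentiable at each boundary point where $\bar n$ is differentiable, (i) follows.

Uniformly on $Z$, up to null sets,

$$q_\lambda=k(\sigma_\lambda)\sigma_\lambda'^2+o(1),\qquad|\sigma_\lambda'-\sigma'|\le|w_\lambda-w|+o(1).$$

Let $\tilde k$ be continuous with $|\tilde k|\le K$. The part of the integral involving $\tilde k$ is treated as under (b). For the remainder, put $f=|k-\tilde k|$ and observe that

$$f(\sigma_\lambda)\sigma_\lambda'^2\le2K(\sigma_\lambda'-\sigma')^2+2f(\sigma_\lambda)\sigma_\lambda'\sigma'.$$

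If $F$ is a primitive of $f$, then $f(\sigma_\lambda)\sigma_\lambda'=(F\circ\sigma_\lambda)'$ converges weakly to $f(\sigma)\sigma'$. Summing over the pieces, we bound the upper limit in (ii) by

$$cD(t)+c\int_Zf(\sigma)\sigma'^2ds.$$

The last integral tends to zero when $\tilde k\to k$ almost everywhere. □

Next we control the oscillation of the normal in time. For fixed $s$, put $\psi(t,v)=\varphi(t,u(t,s)+v)$. For $0<h\le1$, define

$$\omega_h(t,s)=\sqrt h+\sup\left\{\frac{|\nabla\psi(t',v)-\nabla\psi(t,v)|}{\sqrt\ell}:0<\ell\le h,\ |t'-t|\le\ell,\ |v|\le\sqrt\ell\right\}.$$

**Lemma 3.2** *One has $\omega_h\le c$. For each $s$, one has $\omega_h(t,s)\to0$ as $h\downarrow0$ for a.e. $t$ such that $\nabla\varphi(t,\cdot)$ is differentiable at $u(t,s)$.*

*Proof* Let $G_{\varepsilon,j}$ be the closed set of times $t$ such that

$$|\nabla\psi(t,v+z)+\nabla\psi(t,v-z)-2\nabla\psi(t,v)|\le\varepsilon R\quad\text{whenever }|v|,|z|\le R\le1/j.$$

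At these times, integration along a segment gives

$$|\psi(t,v+z)-\psi(t,v-z)-2\langle\nabla\psi(t,v),z\rangle|\le\varepsilon R^2.$$

Since $\psi$ is $2\gamma$-Lipschitzian in time, for $t,t'\in G_{\varepsilon,j}$ and $|v|\le R\le1/j$ we obtain

$$|\nabla\psi(t',v)-\nabla\psi(t,v)|\le2\gamma|t-t'|/R+\varepsilon R.\tag{3.1}$$

With $\varepsilon=2K$, this holds without restriction on $t,t',v,R$. Thus $\nabla\psi$ is uniformly $\frac12$-Hölder in time, and $\omega_h\le c$.

For each rational $\varepsilon\in(0,1)$, every time of differentiability belongs to some $G_{\varepsilon,j}$, and almost every such time is a density point of one of these sets. Let $t$ be such a point and let $|t'-t|\le\ell$. Between $t$ and $t'$ there is $t''\in G_{\varepsilon,j}$ with $|t''-t'|=o(\ell)$. Apply Eq. 3.1 to $t,t''$ with $R=\sqrt{\ell/\varepsilon}$, and the Hölder bound to $t'',t'$. This gives $\limsup_h\omega_h(t,s)\le c\sqrt\varepsilon$. □

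Divide $[0,T]$ into intervals $I_i=[t_i,t_{i+1}]$ of equal length $h$. Let $A_i$ be the set of $s$ such that $w(t_i,s)\ne0$ and $u(\cdot,s)$ is not constant on $I_i$. On $A_i$ put

$$\nu_i=|\langle n(t_i,s),w(t_i,s)\rangle|,\qquad\kappa_i=\Big(\int_{I_i}\omega_h\,dt\Big)^{1/2},$$

and put $\nu_i=\kappa_i=0$ elsewhere. On $A_i$, both $h$ and the oscillation of $n(\cdot,s)$ over $I_i$ are at most $c\kappa_i$. With $\|\kappa\|^2=\sum_i\int_0^1\kappa_i^2\,ds$, and likewise for $\nu$, we claim that

$$\|\kappa\|\to0\quad\text{as }h\to0.\tag{3.2}$$

Indeed, fix $s$ and suppose that $t\in I_i$ and $s\in A_i$ for infinitely many partitions. Then $t$ is a contact time. By Proposition 2.1, once $w(\cdot,s)$ vanishes it remains zero, so it has not vanished before $t$. Apart from a null set of times, therefore, $w(t,s)\ne0$. Lemmas 3.1(i) and 3.2, Fubini's theorem and dominated convergence now give Eq. 3.2.

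For $\lambda\ge0$, define the energy lost in the normal direction by

$$\Lambda_\lambda=\int_0^1\Big(|a'(s)|^2-|w_\lambda(T,s)|^2-2\int_0^TV_\lambda q_\lambda\,dt\Big)ds.$$

**Lemma 3.3** *One has $\Lambda_\lambda\ge0$ for $\lambda>0$, and $\|\nu\|\le(\liminf_\lambda\Lambda_\lambda)^{1/2}+c\|\kappa\|$.*

*Proof* Put $\delta=\langle n_\lambda,w_\lambda\rangle$ and $\chi=\lambda^{-1}\mathbf 1_{\{V_\lambda>0\}}$. The functions $V_\lambda$ and $n_\lambda$ are Lipschitzian in $s$. So for a.e. $s$ we may differentiate the integral form of $(E_\lambda)$, which gives

$$\dot w_\lambda=-\chi\delta\,n_\lambda-V_\lambda\,\partial_sn_\lambda.\tag{3.3}$$

It follows that $\Lambda_\lambda=\iint2\chi\delta^2$ and $\int_0^T\chi\delta^2dt\le c$. For $s\in A_i$ we have

$$\int_{I_i}\chi\ge\frac1{\gamma\lambda}\int_{I_i}V_\lambda\to\infty,$$

and hence $\min_{I_i}|\delta|\to0$.

Put $m=n(t_i,s)$ and

$$z(t)=\langle m,w_\lambda(t_i)\rangle-\int_{t_i}^t\chi\delta\langle n_\lambda,m\rangle\,d\tau.$$

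Then $z=\langle m,w_\lambda\rangle+O(h)$, so $|z-\delta|\le c\kappa_i$ on $I_i$ when $\lambda\le h^2$. Since $|\dot z|\le\chi|\delta|$, the derivative of $(|z|-c\kappa_i)_+^2$ has modulus at most $2\chi\delta^2$. Integrating up to a minimum point of $|\delta|$, we get

$$\int_{I_i}2\chi\delta^2dt\ge\big(|\langle m,w_\lambda(t_i)\rangle|-c\kappa_i\big)_+^2-\min_{I_i}\delta^2.$$

The first term on the right is convex in $w_\lambda(t_i)$. Integrate over $A_i$ and sum over $i$. Weak lower semicontinuity gives $\liminf\Lambda_\lambda\ge\|(\nu-c\kappa)_+\|^2$, and the lemma follows. □

**Lemma 3.4** *For small $h$, one has $\Lambda_0\le(1+c\sqrt h)(\|\nu\|+c\|\kappa\|)^2+c\|\kappa\|^2$.*

*Proof* The integrand of $\Lambda_0$ is the sum of the terms

$$\Lambda^i(s)=|w(t_i,s)|^2-|w(t_{i+1},s)|^2-2\int_{I_i}Vq\,dt.$$

For a.e. $s\notin A_i$ this term vanishes. Indeed, either $w=0$ on $I_i$, or $V=0$ on $I_i$ and $u(t_i,s)=u(t_{i+1},s)$. In the second case, recall that two Lipschitzian maps have the same derivative a.e. on the set where they agree.

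Now fix $s\in A_i$ outside a null set, and let a tilde denote quantities at a nearby point $\tilde s$. Put

$$e=u-\tilde u,\qquad W=V-\tilde V,\qquad\hat n=\int_0^1\nabla\psi(t,-\vartheta e)\,d\vartheta,$$

$$\delta=\langle\hat n,e\rangle=\varphi(t,u)-\varphi(t,\tilde u).$$

Then $W\delta\ge0$, and

$$-\frac12\frac d{dt}|e|^2=W\delta+V\langle n-\hat n,e\rangle+\tilde V\langle\hat n-\tilde n,e\rangle.$$

Divide by $|s-\tilde s|^2$ and let $\tilde s\to s$. By Lemma 3.1(i), each of the last two rescaled scalar products tends to $q/2$ at a.e. contact time. At the other times $V=\tilde V=0$ eventually. Also $\tilde V=-\langle\dot{\tilde u},\tilde n\rangle$ converges weakly to $V$. Therefore

$$\Lambda^i(s)=\lim_{\tilde s\to s}|s-\tilde s|^{-2}\int_{I_i}2W\delta\,dt.\tag{3.4}$$

Let $L=\max_{I_i}|e|\le c|s-\tilde s|$, and assume $L^2\le h$. Consider a component $J$ of $\{t\in I_i:\delta\ne0\}$, with left endpoint $\alpha$ and length $\ell$. Put $\ell^*=\max(\ell,L^2)$ and $\omega_J=\inf_J\omega_h$. By the definition of $\omega_h$ and the bound $|\dot e|\le2\gamma$, the oscillation of $\hat n$ on $J$ is at most $c\omega_J\sqrt{\ell^*}$. Since $\dot e=-Wn+O(L)$, the function

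$$z(t)=\delta(\alpha)-\int_\alpha^tW\langle n,\hat n(\alpha)\rangle\,d\tau$$

satisfies $|z-\delta|\le\eta:=c\omega_J\sqrt{\ell^*}L$ on $J$. As $I_i$ contains a contact time, we also have $\langle n,\hat n(\alpha)\rangle\ge1-c\sqrt h$.

Suppose $\delta>0$ on $J$; the other case is symmetric. Then $W\ge0$, the function $z$ is nonincreasing, and $0\le\delta\le z+\eta$. Consequently

$$\int_J2W\delta\le(1+c\sqrt h)\int_J-2\dot z\,(z+\eta)\le(1+c\sqrt h)(|\delta(\alpha)|+\eta)^2.\tag{3.5}$$

If $\alpha>t_i$, then $\delta(\alpha)=0$ and the integral is at most $c\omega_J\ell L^2$. For $\ell\ge L^2$ this follows from Eq. 3.5. For $\ell<L^2$ it follows from $|W|\le\gamma$ and $|\delta|\le\eta$. These components together contribute at most $cL^2\kappa_i^2$.

If $\alpha=t_i$, we bound the oscillation of $\hat n$ on all of $I_i$ instead. This gives Eq. 3.5 with $\eta=c\kappa_iL$. Since $|\delta(t_i)|/|s-\tilde s|\to\nu_i$, Eq. 3.4 yields

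$$\Lambda^i\le(1+c\sqrt h)(\nu_i+c\kappa_i)^2+c\kappa_i^2.$$

It remains to sum over $i$ and integrate in $s$. □

Letting $h\to0$ in the last two lemmas and using Eq. 3.2, we find $\Lambda_0\le\liminf\Lambda_\lambda$. On the other hand,

$$\int_0^1(|w_\lambda(T)|^2-|w(T)|^2)\,ds=\Lambda_0-\Lambda_\lambda+2\iint(Vq-V_\lambda q_\lambda).$$

By Proposition 2.1, $V_\lambda\to V$ in $L^1$. Lemma 3.1(ii) and Fatou's lemma therefore give

$$D(T)\le c\int_0^TD(t)\,dt.$$

The same inequality holds with any smaller final time, so $D=0$ by Gronwall's inequality. This proves Eq. 2.4.

In finite dimension, apply Eq. 2.4 to segments parallel to the axes. Fubini's theorem and the uniform Lipschitz bound give convergence in $W^{1,p}(\Omega)$. Theorem 2.1 is proved.

## 4 Proof of Theorem 2.2

The true trajectories will all land on one line, along which the boundary is flat. The regularized trajectories narrowly miss this line and land in fine grooves beside it.

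Choose $\eta\in C_c^\infty(-1,1)$ with $\eta\ge0$ and $\sum_{k\in\mathbb Z}\eta(\cdot-k)=1$. Put $F(x,0)=0$ and, for $y\ne0$,

$$F(x,y)=\sum_{k\ge2}\eta(1/|y|-k)\,4^{-k}\cos(2^kx).$$

For the $k$th term, the derivatives $\partial_x,\partial_y,\partial_{xx},\partial_{xy},\partial_{yy}$ are respectively

$$O(2^{-k}),\quad O(k^24^{-k}),\quad O(1),\quad O(k^22^{-k}),\quad O(k^44^{-k}).\tag{4.1}$$

Thus $\nabla F$ is Lipschitzian and $F$ is smooth off $\{y=0\}$. Since $\nabla F=o(|y|)$ uniformly in $x$, the function $F$ is twice differentiable on that line too. The set

$$S=\{(x,y,z):z\ge F(x,y),\ (y+1)^2+(z-3)^2\ge1\}$$

therefore has the required regularity. We call its two boundary components the floor and the cylinder.

Work with $U_\lambda=u_\lambda-te_3$, and let $b$ be the signed distance to $S$. The equation is $\dot U_\lambda=-e_3-V_\lambda n_\lambda$.

A true trajectory starting in $\Omega$ falls onto the cylinder within time $2$. It then slides, its angle $\vartheta>\pi/6$ from the vertical satisfying $\dot\vartheta=\sin\vartheta$, until $\vartheta=\pi/2$. Next it falls in the plane $y=0$. It reaches $(a_1,0,0)$ at a time $t_*=t_*(a_2,a_3)<8$ and stays there. This proves the formula for $u$.

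**Lemma 4.1** *Fix $(a_2,a_3)$ and $t\ge8$. For small $\lambda$ there are an integer $N\ge1$ and a number $\beta\in[0,1]$, depending on $\lambda$ but not on $a_1$, with the following property. If $\Xi$ is the flow of*

$$f(\xi)=\sin\xi\,\big(\beta+(1-\beta)\cos\xi\big),$$

*then, for each $a_1$, as $\lambda\downarrow0$,*

$$\partial_{a_1}u_\lambda(t,a)=(\partial_\xi\Xi)(t-t_*,Na_1)\,e_1+o(1).$$

*Proof* Put $t_1=t_*-1$. By uniform convergence, for small $\lambda$ the trajectory $U_\lambda$ avoids the floor before $t_1$ and the cylinder on $[t_1,t]$. Hence $U_\lambda(t_1)=(a_1,y_\lambda,z_\lambda)$, where $y_\lambda,z_\lambda$ do not depend on $a_1$ and $y_\lambda\to0$. Above the floor, the vertical lines in $\{y=0\}$ are trajectories. Backward uniqueness for $(E_\lambda)$ therefore gives $y_\lambda\ne0$.

Let $k$ be the integer part of $1/|y_\lambda|$, and put $N=2^k$ and $\beta=\eta(1/|y_\lambda|-k)$. By the definition of $F$ and Eq. 4.1, uniformly on the strip $|y-y_\lambda|\le k^{-3}$,

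$$NF_x=-f(Nx)+o(1),\quad F_{xx}=-f'(Nx)+o(1),\quad NF_y,\ F_{xy},\ F_{yy}=o(1).\tag{4.2}$$

Suppose that $U_\lambda=(x,y,z)$ is below the floor, with nearest point $(p,F(p))$. By Eq. 2.3, $|p-(x,y)|\le\lambda|\nabla F(p)|$. As long as $y$ is in the strip, it follows that

$$|\nabla F(p)|\le2|\nabla F(x,y)|\le c/N.$$

Hence $|\dot y|\le c/N$. Since $1/N=o(k^{-3})$, both $(x,y)$ and $p$ remain in the strip up to time $t$. With $\xi=Nx$, Eq. 4.2 now gives, below the floor,

$$\dot\xi=V_\lambda f(\xi)+o(1),\quad n_\lambda=-e_3+O(1/N),\quad\nabla^2b=-f'(\xi)\,e_1\otimes e_1+o(1).\tag{4.3}$$

The trajectory crosses the floor transversally. It then remains below it, because $\dot b>0$ wherever $b=0$. So $w=\partial_{a_1}u_\lambda$ exists, equals $e_1$ at the crossing, and afterwards satisfies

$$\dot w=-\lambda^{-1}\delta\,n_\lambda-V_\lambda\nabla^2b\,w,\qquad\delta=\langle n_\lambda,w\rangle.$$

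Using $\nabla^2b\,n_\lambda=0$, we obtain

$$\dot\delta=-\delta/\lambda-\langle\nabla^2b\,(e_3+n_\lambda),w\rangle=-\delta/\lambda+O(1/N).$$

At the crossing $\delta=O(1/N)$, so $\int|\delta|/\lambda=O(1/N)$. Finally, $V_\lambda\to\mathbf 1_{(t_*,t)}$ in $L^1(t_1,t)$ by Proposition 2.1. The lemma follows from Eq. 4.3 and Gronwall's inequality, applied first to $\xi$ and then to $w$. □

The zeros of $f$ include the multiples of $\pi$. Between consecutive zeros, $|f|$ is a log-concave function of $\cos\xi$, and hence is unimodal. For $f(\xi)\ne0$ we have

$$\partial_\xi\Xi(\tau,\xi)=f(\Xi(\tau,\xi))/f(\xi).$$

If this ratio is at least $\varepsilon/2$, unimodality shows that the speed is at least $\varepsilon|f(\xi)|/2$ throughout $[0,\tau]$. The trajectory travels less than $\pi$, so

$$|f(\xi)|\le2\pi/(\varepsilon\tau).$$

The measure of the set of such $\xi\in(0,2\pi)$ tends to zero as $\tau\to\infty$. This is uniform in $\beta\in[0,1]$ by compactness, since each $f$ has finitely many zeros per period.

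The map $a_1\mapsto Na_1$ preserves measure modulo $2\pi$. Thus, for all large $t$ and every $(a_2,a_3)$, Lemma 4.1 gives

$$\limsup_{\lambda\downarrow0}\operatorname{meas}\{a_1\in(0,2\pi):|\partial_{a_1}u_\lambda(t,a)|>\varepsilon\}\le\varepsilon.$$

Integration in $(a_2,a_3)$ and Fatou's lemma complete the proof of Theorem 2.2.

## 5 Proof of Theorem 2.3

Regularized trajectories drift along the boundary, relative to the true ones, at a speed of order $\lambda$. We add to the curvature a ripple that travels at exactly this speed for one value of $\lambda$. It averages out along the true trajectories, which allows us to repeat the operation.

Identify $\mathbb R^2$ with $\mathbb C$, and let $(t,\sigma)$ range over $Q=[0,1]\times[0,\pi]$. For a smooth real function $\theta$ on $Q$, consider

$$J=e^\sigma-\int_0^tV\theta_\sigma\,dt',\qquad V=e^{-t}+\int_0^\sigma J\theta_t\,d\sigma'.\tag{5.1}$$

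Substitution gives a linear Volterra equation in two variables. Hence there is a unique solution, and it is smooth. A pair satisfying Eq. 5.1 up to a uniform error $\varepsilon$ lies within $c\varepsilon$ of this solution, where $c$ depends only on a bound for $|\nabla\theta|$. Eq. 5.1 also ensures that the equations

$$X_\sigma=Je^{i\theta},\qquad X_t=iVe^{i\theta},\qquad X(0,0)=0$$

are compatible and define a map $X$.

Fix a smooth function $A$ with compact support in the interior of $Q$, such that $0\le A\le\frac12$ and $A=\frac12$ on $[\frac14,\frac34]\times[1,2]$. Call $\theta$ *admissible* if $\theta=t+\sigma$ off the support of $A$ and, throughout $Q$,

$$\theta_t>0,\quad\theta_\sigma>0,\quad0<V<24,\quad J>\tfrac13,\quad\log\frac{J(1/4,\sigma)}{J(3/4,\sigma)}>\tfrac14.\tag{5.2}$$

For example, $\theta=t+\sigma$ is admissible, with $J=V=e^{\sigma-t}$.

For admissible $\theta$, the tangent to the arc $X(t,\cdot)$ turns monotonically through the angle $\pi$. This arc and its reflection in the midpoint of its chord bound a $C^1$ convex body $C_\theta(t)$. The body $C_\theta(0)$ does not depend on $\theta$. For $t\in[-1,0]$, let $C_\theta(t)$ be its closed $|t|$-neighborhood. These sets satisfy Eq. 2.1 with $\gamma=72$.

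Start the processes at time $-1$ from the points

$$a(r,s)=X(0,s)-ire^{is},\qquad(r,s)\in[0,1]\times[1,2].$$

Until time $0$ they stay on a normal line. For $t\ge0$, the true solution is $X(t,s)$. Write the regularized solution as $X(t,\sigma)-ige^{i\theta(t,\sigma)}$. As long as $\sigma\in(0,\pi)$, equation $(E_\lambda)$ becomes

$$\dot g=V-g/\lambda,\qquad(J+g\theta_\sigma)\dot\sigma=-g\theta_t,\qquad\sigma(0)=s,\quad0\le g(0)\le\lambda.\tag{5.3}$$

Denote the error at time $1$ by $\Delta_\lambda(r,s)=u_\lambda(1,a(r,s))-u(1,a(r,s))$.

**Lemma 5.1** *Let $\theta$ be admissible, $\varepsilon>0$ and $\alpha\in(0,1)$. There are an admissible $\tilde\theta$, a number $\lambda\in(0,\varepsilon)$ and a finite increasing family $(s_j)$ in $[1,2]$ such that*

$$\|\tilde\theta-\theta\|_{C^{0,\alpha}}+\|\tilde X-X\|_\infty<\varepsilon$$

*and, for the sets $C_{\tilde\theta}$ and every $r\in[0,1]$,*

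$$\sum_j|\Delta_\lambda(r,s_{j+1})-\Delta_\lambda(r,s_j)|>\frac1{120}.\tag{5.4}$$

*Proof* We first choose $M$ large and then let $N\to\infty$. The symbols $O$ and $o$ refer to the second limit and may depend on $M$ and $\theta$. Put

$$\mu=\frac{V\theta_t}J,\qquad B=\frac{AV\theta_\sigma}\mu,\qquad\phi=N\sigma+M\int_0^t\mu\,dt',$$

$$\tilde\theta=\theta-\frac{\partial_t(B\cos\phi)}{MNV}.$$

Then $\tilde\theta-\theta$ and $\tilde\theta_t-\theta_t$ are $O(1/N)$, and

$$\tilde\theta_\sigma=\theta_\sigma+\frac{\partial_t(B\sin\phi)}{MV}+O(1/N)=\theta_\sigma(1+A\cos\phi)+\frac{B_t\sin\phi}{MV}+O(1/N).$$

The pair $(J-M^{-1}B\sin\phi,\,V)$ satisfies Eq. 5.1 for $\tilde\theta$ up to $O(1/N)$. For the first equation, use $B(0,\cdot)=0$. For the second, integrate by parts in $\sigma$. Hence

$$\tilde J=J-M^{-1}B\sin\phi+O(1/N),\qquad\tilde V=V+O(1/N).\tag{5.5}$$

The inequalities in Eq. 5.2 are strict and $A\le\frac12$. We can therefore fix $M$ so large that $B/M\le J/2$ and $\tilde\theta$ is admissible for all large $N$. Integration in $t$ gives $\tilde X-X=O(1/N)$, and interpolation gives $\|\tilde\theta-\theta\|_{C^{0,\alpha}}=O(N^{\alpha-1})$.

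Take $\lambda=M/N$ and consider Eq. 5.3 for $\tilde\theta$. It gives $g=O(1/N)$ and $\sigma(t)=s+O(1/N)$. It also gives $g/\lambda\to V(\cdot,s)$ in $L^1(0,1)$. By Eq. 5.5, the phase $\Phi(t)=\phi(t,\sigma(t))$ satisfies $\Phi(0)=Ns$ and

$$\dot\Phi=M\mu-\frac{MV\theta_t}{J-M^{-1}B\sin\Phi}+o(1)=-\frac{AV\theta_\sigma\sin\Phi}{J-M^{-1}B\sin\Phi}+o(1).\tag{5.6}$$

Here the coefficients are evaluated at $(t,s)$, and the errors tend to zero in $L^1(0,1)$ uniformly in $(r,s)$. By Gronwall's inequality, removing the error changes $\Phi$ by $o(1)$.

Take the points $s_j=j\pi/(2N)$ lying in $[1,2]$. For even $j$, the initial phase is an equilibrium, so $\Phi(1)-\Phi(0)=o(1)$.

For odd $j$, the solution of Eq. 5.6 without the error is monotone. Until it has moved by $\pi/3$, its speed is at least

$$\frac{AV\theta_\sigma}{3J}=-\frac A3\,\partial_t\log J.$$

The last condition in Eq. 5.2 therefore gives $|\Phi(1)-\Phi(0)|\ge\frac1{24}-o(1)$.

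Now

$$N(\sigma(1)-s)=\Phi(1)-\Phi(0)-M\int_0^1\mu(t,s)\,dt+o(1),$$

and $Ng(1)=MV(1,s)+o(1)$. Since $B(1,\cdot)=0$, Eq. 5.5 yields

$$N\Delta_\lambda(r,s)=X_\sigma(1,s)\big(\Phi(1)-\Phi(0)\big)+G(s)+o(1),$$

where $G$ is continuous and independent of $N$ and $r$. As $|X_\sigma|>\frac13$, each term in Eq. 5.4 is at least $(\frac1{72}-o(1))/N$. There are $2N/\pi+O(1)$ terms, and $1/(36\pi)>1/120$. □

We need the sums in Eq. 5.4 to survive later modifications. Consider two convex moving sets satisfying Eq. 2.1, at Hausdorff distance at most $\eta$ at every time. Let $v$ be the difference of the corresponding solutions, with the same initial point and the same $\lambda\ge0$. As in [10], the normal cone inequalities give $\langle\dot v,v+\lambda\dot v\rangle\le2\gamma\eta$. Hence

$$|v|\le c\sqrt\eta.\tag{5.7}$$

Starting from $\theta_0=t+\sigma$, apply Lemma 5.1 repeatedly to obtain $\theta_k$ and $\lambda_k$ for $k\ge1$. At step $k$ take $\alpha=k/(k+1)$ and $\varepsilon\le2^{-k}$. By Eq. 5.7, we may also take $\varepsilon$ so small that each sum in Eq. 5.4 from an earlier step changes by less than $2^{-k}/1000$, uniformly in $r$.

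The sets $C_{\theta_k}(t)$ converge uniformly to compact convex sets $C(t)$ satisfying Eq. 2.1. For each $\alpha<1$, the functions $\theta_k$ are bounded in $C^{0,\alpha}$, and $\frac13<J_k\le e^\pi$. Thus the unit tangents are uniformly $\alpha$-Hölder as functions of arclength. By the Arzelà–Ascoli theorem, the sets $C(t)$ are convex bodies with uniformly $C^{1,\alpha}$ boundaries.

For these limit sets, Eq. 5.7 shows that all the sums in Eq. 5.4 remain at least $\frac1{120}-\frac1{1000}$. Consequently

$$\int_1^2|\partial_s\Delta_{\lambda_k}(r,s)|\,ds\ge\frac1{200}\qquad(k\ge1,\ 0\le r\le1).$$

The map $(r,s)\mapsto a(r,s)$ is bi-Lipschitzian from $(0,1)\times(1,2)$ onto an open set $\Omega\subset C(-1)$. Integrating in $r$, changing variables and shifting time by $1$, we obtain Theorem 2.3.

## References

1. Arnaudon, M., Li, X.-M.: Reflected Brownian motion: selection, approximation and linearization. Electron. J. Probab. **22** (2017), arXiv:1602.00897
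2. Arroud, C.E., Colombo, G.: A maximum principle for the controlled sweeping process. Set-Valued Var. Anal. **26**, 607–629 (2018)
3. Brokate, M., Christof, C.: Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets. ESAIM Control Optim. Calc. Var. **32**, 40 (2026)
4. Brokate, M., Krejčí, P.: Optimal control of ODE systems involving a rate independent variational inequality. Discrete Contin. Dyn. Syst. Ser. B **18**, 331–348 (2013)
5. Burdzy, K., Lee, J.M.: Multiplicative functional for reflected Brownian motion via deterministic ODE. arXiv:0805.3740 (2008)
6. Jourani, A., Vilches, E.: Moreau–Yosida regularization of state-dependent sweeping processes with nonregular sets. J. Optim. Theory Appl. **173**, 91–116 (2017)
7. Krejčí, P., Monteiro, G.A., Recupero, V.: Viscous approximations of non-convex sweeping processes in the space of regulated functions. Set-Valued Var. Anal. **31** (2023)
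8. Lipshutz, D., Ramanan, K.: On directional derivatives of Skorokhod maps in convex polyhedral domains. Ann. Appl. Probab. **28**, 688–750 (2018)
9. Moreau, J.J.: Rafle par un convexe variable I. Séminaire d'Analyse Convexe de Montpellier, Exposé 15 (1971)
10. Moreau, J.J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differential Equations **26**, 347–374 (1977)
11. Nacry, F., Thibault, L.: Regularization of sweeping process: old and new. Pure Appl. Funct. Anal. **4**, 59–117 (2019)
12. Poliquin, R.A., Rockafellar, R.T., Thibault, L.: Local differentiability of distance functions. Trans. Amer. Math. Soc. **352**, 5231–5249 (2000)
13. Sene, M., Thibault, L.: Regularization of dynamical systems associated with prox-regular moving sets. J. Nonlinear Convex Anal. **15**, 647–663 (2014)
14. Stewart, D.E., Anitescu, M.: Optimal control of systems with discontinuous differential equations. Numer. Math. **114**, 653–695 (2010)
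15. Thibault, L.: Regularization of nonconvex sweeping process in Hilbert space. Set-Valued Anal. **16**, 319–333 (2008)
16. Zygmund, A.: Trigonometric Series, 2nd edn., vol. I, Chapter V. Cambridge University Press (1959)
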